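# On Refuting the Low-pass Hypothesis under Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for detecting partially observed low-pass graph signals assume a stochastic block model. This paper asks what can be tested when the graph is arbitrary. For every continuous power response that decays faster than $1/\lambda$, we determine which covariances can appear at $n$ observed nodes. For heat diffusion and Tikhonov smoothing, their closure is exactly the completely positive cone. For responses with a regular tail, we prove a dichotomy. If the log-response is within a bounded distance of a convex function, then the filter model can be refuted from $O(n)$ samples, but doing so is NP-hard. Otherwise, every covariance is compatible with the model. The hardness persists when the data miss the model by an arbitrarily large constant factor. The decay condition is sharp, since the response $1/(1+\lambda)$ can be tested by one matrix inversion.

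## I. Introduction

Many methods of graph signal processing (GSP) assume that the data are the output of a low-pass graph filter [3], including methods designed for networks with hidden nodes [4], [5]. To check this assumption from data, Zhang, He and Wai [2] studied blind low-pass detection, and Nguyen and Wai [1] extended it to partial observations. Their detector thresholds the $K$-means score of the principal components, and its analysis assumes a stochastic block model (SBM). Some such assumption is needed to *confirm* the hypothesis, because the same signals can be low-pass on one graph and not on another [2].

*Refuting* the hypothesis need not involve a graph model. It suffices that no graph explains the data. This leads to the question: *Which covariances can a given low-pass filter produce at the observed nodes when the rest of the network is arbitrary, and can we recognize the ones it cannot produce?*

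The closest earlier results are as follows. For fully observed diffusions, Pasdeloup et al. [6] describe the admissible diffusion matrices by linear inequalities. Micchelli and Willoughby [7] relate complete monotonicity of a function to entrywise nonnegativity of its values on Stieltjes matrices. Attractive Gaussian Markov random fields remain attractive after marginalization [8]. Hidden nodes are known to make discrete Markov random fields hard to distinguish [9]. To our knowledge, the covariances of partially observed filtered signals have not been characterized even for the heat kernel. Our contributions are:

- We characterize these covariances for all continuous power responses that decay faster than $1/\lambda$. They form the completely positive cone exactly when the response is completely monotone.
- Under a mild tail condition, we determine which filters can be refuted at all.
- We show that refutation is NP-hard for each of these refutable filters. To this end, we prove that complete positivity is NP-hard to approximate within any constant factor in the semidefinite order. The best earlier result we know of, by Dickinson and Gijben [10], treats exact and weak membership under Turing reductions.

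Section II sets up the problem, Section III states the results, and Section IV applies them to common filters. The proofs are in the appendix.

**Notations.** We write $X\ge0$ for entrywise nonnegativity, $\preceq$ for the semidefinite order, and $\|\cdot\|$ for the spectral norm. The positive semidefinite $n\times n$ matrices form the cone $\mathsf{PSD}_n$. The *completely positive* matrices $BB^\top$, $B\ge0$, form the closed convex cone $\mathsf{CP}_n$ [11]. Let $\mathcal Z$ be the set of positive semidefinite matrices, of any size, with nonpositive off-diagonal entries. Its nonsingular members are the *Stieltjes matrices*, and their inverses are entrywise nonnegative.

## II. Problem Statement

As in [1], let $G$ be a connected, unweighted, undirected graph on $N$ nodes, with adjacency matrix $A$, degree matrix $D$ and Laplacian $L=D-A$. The graph shift operator is $S=D^{-1/2}LD^{-1/2}$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$.

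Fix a frequency response $h$ on $[0,\infty)$, and call $f=h^2$ its *power response*. The filter is $\sqrt c\,h(\tau S)$, with unknown gain $c>0$ and scale $\tau>0$. For example, $h(\lambda)=e^{-\lambda}$ gives the low-pass filters in the detection experiment of [1]. A filter is *$K$-low-pass* on $G$ if its sharpness satisfies
$$\eta_K:=\frac{\max_{i>K}|h(\tau\lambda_i)|}{\min_{i\le K}|h(\tau\lambda_i)|}<1 .$$

Only the first $n\ge2$ nodes are observed. With $E_o=[I_n,0]$, a white excitation and independent white noise of variance $\sigma^2\ge0$ give the observed covariance
$$C_o=c\,E_of(\tau S)E_o^\top+\sigma^2I. \tag{1}$$

**Definition 1.** The *realizable set* $\mathcal R_n(f)$ is the closure of the set of matrices $c\,E_of(\tau S)E_o^\top$, taken over all $c,\tau>0$ and all graphs $G$ with $N\ge n$ nodes.

**Definition 2.** Let $\kappa\ge1$. A matrix $C$ is *$\kappa$-close* to a cone if $C\preceq C'\preceq\kappa C$ for some $C'$ in the cone. Otherwise, it is *$\kappa$-far*.

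Thus $C$ is $\kappa$-close when one model covariance reproduces the variance of every linear combination of the observed nodes within a factor $\kappa$.

**Problem 1.** Given $f$, $\kappa>1$ and $M$ independent samples from $\mathcal N(0,C)$, accept with probability at least $2/3$ if $C$ has the form (1). Reject with probability at least $2/3$ if $C$ is $\kappa$-far from $\mathcal R_n(f)$.

We call $f$ *refutable* if $\mathcal R_n(f)\ne\mathsf{PSD}_n$.

## III. Low-pass Refutation with Partial Observations

We first describe the realizable set. Suppose that the hidden nodes form large dense modules, and that each observed node has a few links into each module. At low frequencies, an observed node reports a nonnegative mixture of the module signals. It also carries a high-frequency term of its own, which the following condition makes negligible.

**H1.** The power response $f$ is continuous, $f(0)=1$, and $\lambda f(\lambda)\to0$ as $\lambda\to\infty$.

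**Theorem 1.** *Under H1,*
$$\mathcal R_n(f)=\operatorname{cl}\{Bf(Z)B^\top:\ Z\in\mathcal Z,\ B\ge0\}. \tag{2}$$
*In particular, $\mathcal R_n(f)$ is a convex cone containing $\mathsf{CP}_n$. If $B\ge0$ has $K$ columns, then $BB^\top$ is a limit of noiseless covariances (1) along which $\lambda_K/\lambda_{K+1}\to0$ and $\eta_K\to0$.*

Since $I\in\mathsf{CP}_n$, the noisy covariances (1) also lie in $\mathcal R_n(f)$. Allowing edge weights or the combinatorial Laplacian adds nothing, because those shift operators belong to $\mathcal Z$.

The decay in H1 cannot be relaxed to $O(1/\lambda)$:

**Proposition 1.** *Let $f(\lambda)=(1+\lambda)^{-s}$ with $0<s\le1$. Then $\mathcal R_n(f)$ is contained in the closure of the set of inverses of Stieltjes matrices, with equality for $s=1$. For $n\ge3$, it does not contain $\mathsf{CP}_n$.*

### A. Refutability and Complexity Analysis

Whether a filter is refutable depends on the shape of its response on a logarithmic scale.

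**Definition 3.** The response $f$ is *$\gamma$-log-convex* if $e^{\phi}\le f\le\gamma e^{\phi}$ for a convex nonincreasing function $\phi:[0,\infty)\to\mathbb R$. It is *nearly log-convex* if this holds for some $\gamma<\infty$.

For the converse direction only, we exclude oscillating tails.

**H2.** On some half-line $[a,\infty)$, either $f$ vanishes, or $f$ is positive and $\log f$ is convex or concave.

This holds for rational responses and for all filters in Section IV. Recall that $f$ is *completely monotone* if it is a mixture of the exponentials $e^{-t\lambda}$, $t\ge0$.

**Theorem 2.** *Assume H1, and let $n\ge2$.*

*(a) $\mathcal R_n(f)=\mathsf{CP}_n$ if and only if $f$ is completely monotone.*

*(b) If $f$ is $\gamma$-log-convex, then every member of $\mathcal R_n(f)$ is $6\gamma$-close to $\mathsf{CP}_n$, and its correlation coefficients are at least $-(6\gamma-1)/(6\gamma+1)$.*

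*(c) If H2 holds and $f$ is not nearly log-convex, then $\mathcal R_n(f)=\mathsf{PSD}_n$.*

Under H1 and H2, a filter is therefore refutable exactly when it is nearly log-convex. Part (b) gives a simple certificate: one correlation below $-5/7$ rules out every log-convex response satisfying H1, on every graph. Part (c) shows that a steeper filter can be *less* restrictive. The heat kernel permits no negative correlation, while $e^{-\lambda^2}$ permits every covariance.

Pairwise certificates detect only some violations. The next result shows that efficient tests must miss even gross ones, unless NP is easy.

**Theorem 3.** *For every $\kappa\ge1$ there is a constant $\sigma^2>0$ such that the following is NP-hard under many-one reductions. Given a rational $C\in\mathsf{PSD}_n$, distinguish between*

- *(yes) $C\in\mathsf{CP}_n$, and*
- *(no) $C+\sigma^2I$ is $\kappa$-far from $\mathsf{CP}_n$.*

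**Corollary 1.** *Let $f$ satisfy H1 and be nearly log-convex, and fix $\kappa>1$. Then Problem 1 can be solved with $M=O(n)$ samples. It cannot be solved in time polynomial in $n$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The hardness remains if acceptance is required only when $\lambda_K/\lambda_{K+1}$ and $\eta_K$ are below a prescribed positive constant for some $K$. It also holds at a noise level independent of $n$.

For comparison, suppose that all nodes are observed without noise and $f$ is strictly decreasing. Then $c$ is the top eigenvalue of $C_o$, and $f^{-1}(C_o/c)=\tau S$ reveals the graph.

These are worst-case statements. In our constructions the observed nodes lie between modules, and $K$ may grow with $n$. They do not concern the SBM setting of [1].

## IV. Examples

### A. Common Low-pass Filters

Table I applies the results to standard responses.

**Table I.** Realizable sets and the difficulty of refutation.

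| Power response $f(\lambda)$ | $\mathcal R_n(f)$ | Refutation |
|---|---|---|
| Markov field, $(1+\lambda)^{-1}$ | closure of the inverse Stieltjes matrices | check the signs of $C^{-1}$ (noiseless $C\succ0$) |
| $(1+\lambda)^{-s}$, $s>1$ (Tikhonov: $s=2$) | $\mathsf{CP}_n$ | NP-hard |
| Heat, $e^{-2\lambda}$ | $\mathsf{CP}_n$ | NP-hard |
| Butterworth, $(1+\lambda^{2p})^{-1}$, $p\in\mathbb N$ | strictly between $\mathsf{CP}_n$ and $\mathsf{PSD}_n$ | NP-hard |
| $(1+\lambda)e^{-2\lambda}$, or $e^{-\lambda^2}$ | $\mathsf{PSD}_n$ | impossible |
| Continuous and bandlimited | $\mathsf{PSD}_n$ | impossible |

The Butterworth response is within a constant factor of $(1+\lambda)^{-2p}$, so it is nearly log-convex. It is not completely monotone, since it is nonconstant and $f'(0)=0$.

### B. Application: Testing for Heat Diffusion

For $n\le4$, every entrywise nonnegative covariance is completely positive [11]. Checking the signs of the correlations is then a complete test for heat diffusion.

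This fails for $n=5$. Let $C=I+\rho A_5$, where $A_5$ is the adjacency matrix of the five-cycle. At $\rho=0.6$, this is a positive definite matrix with nonnegative entries. Horn's inequality $4\sum_ib_ib_{i+1}\le(\sum_ib_i)^2$, valid for $b\in\mathbb R^5_+$ with cyclic indices [11], shows that complete positivity requires $20\rho\le5+10\rho$. Hence no heat diffusion on any graph has this covariance.

Theorem 1 also shows why the $K$-means detector needs more than modularity. Every $K$-dimensional subspace that contains a positive vector has a nonnegative basis $B$. It is therefore a limit of observed principal subspaces of arbitrarily sharp $K$-low-pass signals, whatever its $K$-means score.

**Conclusions.** For responses that decay faster than $1/\lambda$ and have a regular tail, refuting the filter model under partial observations is either impossible or NP-hard. We have not settled this dichotomy for all responses that violate H2, nor determined the realizable set in Proposition 1 for $s<1$.

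## Appendix A: Proofs of Theorem 1 and Proposition 1

### Proof of Theorem 1

Taking $B=\sqrt c\,E_o$ and $Z=\tau S$ gives one inclusion in (2). For the other, fix $B\ge0$ and $Z\in\mathcal Z$.

**Reduction.** We may assume that $Z\varphi=0$ for a strictly positive vector $\varphi$. Indeed, by continuity of $f$ we can first make $Z$ positive definite. Then $\psi=Z^{-1}\mathbf 1$ is strictly positive, and
$$Z_\xi=\begin{pmatrix}Z&-\xi\mathbf 1\\-\xi\mathbf 1^\top&\xi^2\mathbf 1^\top\psi\end{pmatrix}\in\mathcal Z$$
has the null vector $(\xi\psi,1)$. Moreover, $[B,0]f(Z_\xi)[B,0]^\top\to Bf(Z)B^\top$ as $\xi\downarrow0$. We may also assume that all entries of $B$ are positive. Let $K$ be the size of $Z$, and put $\beta=B\varphi$.

**The graph.** Fix $\varepsilon>0$, let $m\to\infty$, and set $\tau=m^{3/2}$. Take hidden cliques $V_1,\dots,V_K$ with $|V_k|=\lceil\varphi_km\rceil$, and add the following edges.

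- Between $V_k$ and $V_l$, $k\ne l$, place $e_{kl}=\lfloor\sqrt m\,|Z_{kl}|\varphi_k\varphi_l\rfloor$ edges.
- Between observed node $i$ and $V_k$, place $d_{ik}=\lceil\varepsilon\sqrt m\,\beta_iB_{ik}\varphi_k\rceil$ edges.

There are $O(\sqrt m)$ added edges, so we can give them distinct hidden endpoints. The graph is simple and connected, and node $i$ has degree $d_i\sim\varepsilon\sqrt m\,\beta_i^2$.

In $D^{-1/2}AD^{-1/2}$, each clique block is within $O(1/m)$ in norm of a rank-one projector. The added edges form vertex-disjoint stars, each contributing a matrix of norm $O(m^{-1/2})$. Hence
$$\lambda_K\to0,\qquad \lambda_{K+1}\to1. \tag{3}$$

**Approximate eigenvectors.** Let $g_k$ equal $1$ on $V_k$, $0$ on the other cliques, and $d_{ik}/d_i$ at observed node $i$. Let $X$ have columns $D^{1/2}g_k/(\varphi_km)$. Substitution gives
$$X^\top X\to I,\qquad \sqrt{\tau/\varepsilon}\,E_oX\to B. \tag{4}$$

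The vector $Lg_k$ vanishes except at the hidden endpoints of added edges, where its absolute value is at most one. These nodes have degree $\Theta(m)$, so
$$\|SX\|^2=O(m^{-5/2})=o(1/\tau). \tag{5}$$

Summing over the added edges, with $e_{kk}=0$,
$$g_k^\top Lg_l=\delta_{kl}\sum_je_{kj}-e_{kl}+\sum_{i\le n}\Big(\delta_{kl}d_{ik}-\frac{d_{ik}d_{il}}{d_i}\Big).$$
Since $Z\varphi=0$, this yields
$$\tau X^\top SX\to Z+\varepsilon R,\qquad R:=\operatorname{diag}\big((B^\top\beta)_k/\varphi_k\big)-B^\top B. \tag{6}$$

**The covariance.** Let $\Pi$ project onto the $K$ lowest eigenvectors of $S$. By (3) and (5),
$$\|(I-\Pi)X\|\le\|SX\|/\lambda_{K+1}=o(\tau^{-1/2}).$$
Thus $Y=\Pi X(X^\top\Pi X)^{-1/2}$ is an orthonormal basis of the range of $\Pi$, and (4) and (6) hold with $Y$ in place of $X$. Now
$$f(\tau S)=Yf(\tau Y^\top SY)Y^\top+(I-\Pi)f(\tau S).$$
By H1, the last term has norm at most $\sup_{\lambda\ge\tau/2}f(\lambda)=o(1/\tau)$. Therefore
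$$(\tau/\varepsilon)\,E_of(\tau S)E_o^\top\to Bf(Z+\varepsilon R)B^\top .$$
Letting $\varepsilon\downarrow0$ proves (2).

The right side of (2) is a convex cone, by taking direct sums of the matrices $Z$. For the remaining claims, take $Z=0$ and $\varphi=\mathbf 1$, so that no extra clique is needed. For small $\varepsilon$ and large $m$, (6) gives $f(\tau\lambda_i)\ge1/2$ for $i\le K$. Meanwhile $\max_{i>K}f(\tau\lambda_i)\to0$, so $\eta_K\to0$. ∎

### Proof of Proposition 1

Write
$$T=(I+\tau S)^s=(1+\tau)^s\big(I-\tfrac{\tau}{1+\tau}D^{-1/2}AD^{-1/2}\big)^s.$$
For $s\le1$, the binomial series shows that $T$ is Stieltjes. The inverse of $E_oT^{-1}E_o^\top$ is the Schur complement $T_{oo}-T_{oh}T_{hh}^{-1}T_{ho}$. It is Stieltjes because $T_{hh}^{-1}\ge0$, which is the marginalization property of [8]. This proves the inclusion.

For $n\ge3$, consider $I+(e_1+e_2)(e_1+e_2)^\top+(e_2+e_3)(e_2+e_3)^\top$. It is completely positive, and its inverse has a positive $(1,3)$ entry. So it lies outside $\mathcal R_n(f)$.

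Now let $s=1$ and let $W$ be Stieltjes. Put $\varphi=W^{-1}\mathbf 1$ and $\Phi=\operatorname{diag}(\varphi)$. For large $t$, build a graph as follows.

- Join observed nodes $i,j$ by $\lfloor2t|W_{ij}|\varphi_i\varphi_j\rfloor$ paths of length two.
- Join each observed node $i$ to one common hidden hub by $\lceil2t\varphi_i\rceil$ such paths.
- Attach leaves to $i$ until $d_i=\lceil t^2\varphi_i^2\rceil$, and attach $\ell$ leaves to the hub.

We have $\tau f(\tau S)=D^{1/2}(L+D/\tau)^{-1}D^{1/2}$. After the hub's leaves are eliminated, its diagonal entry in $L+D/\tau$ diverges as $\ell\to\infty$, which grounds the hub. Next let $\tau\to\infty$. Each path of length two has conductance $1/2$, so the Schur complement on the observed nodes tends to $t\Phi W\Phi+O(1)$. The limiting observed block of $\tau f(\tau S)$, divided by $t$, therefore tends to $W^{-1}$ as $t\to\infty$. ∎

## Appendix B: Proof of Theorem 2

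**Additional Notations.** Let $L_m$ be the Laplacian of the $m$-dimensional hypercube. For $a\ge0$ and $\delta>0$, put $Z=aI+\frac\delta2L_m\in\mathcal Z$. Expanding in Walsh functions, the submatrix of $2^mf(Z)$ at two antipodal nodes is
$$\begin{pmatrix}F_+&F_-\\F_-&F_+\end{pmatrix},\qquad F_\pm=\sum_{k=0}^m(\pm1)^k\binom mkf(a+k\delta). \tag{7}$$
By Theorem 1, this matrix lies in $\mathcal R_2(f)$. After padding with zeros, it lies in $\mathcal R_n(f)$.

**(a)** For $Z\in\mathcal Z$ and $t\ge0$, we have $e^{-tZ/2}\ge0$. Hence
$$Be^{-tZ}B^\top=(Be^{-tZ/2})(Be^{-tZ/2})^\top\in\mathsf{CP}_n. \tag{8}$$
Taking mixtures and using Theorem 1 gives $\mathcal R_n(f)=\mathsf{CP}_n$ for completely monotone $f$.

Conversely, $\mathcal R_n(f)=\mathsf{CP}_n$ forces $F_-\ge0$ for all $m,a,\delta$. For continuous $f\ge0$, these inequalities characterize complete monotonicity, by the finite-difference form of Bernstein's theorem [12, Ch. 4].

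**(b)** Let $C=Bf(Z)B^\top$, and take $g$ from Lemma 1 applied to the spectrum of $Z$. On that spectrum, $f\le2\gamma g\le6\gamma f$. By (8), $C'=2\gamma Bg(Z)B^\top$ is completely positive, and $C\preceq C'\preceq6\gamma C$. This property passes to limits, since the matrices $C'$ stay bounded and $\mathsf{CP}_n$ is closed.

Let $\rho$ be the correlation of nodes $i\neq j$, and put $u_\pm=e_i/\sqrt{C_{ii}}\pm e_j/\sqrt{C_{jj}}$. Since $C'_{ij}\ge0$,
$$2-2\rho\le u_-^\top C'u_-\le u_+^\top C'u_+\le6\gamma(2+2\rho),$$
which is the stated bound.

**(c)** It suffices to make $F_-/F_+$ arbitrarily close to $-1$. Then $J=(1,-1)^\top(1,-1)$ belongs to $\mathcal R_2(f)$. Any vector $v$ has nonnegative positive and negative parts $v_+,v_-$, and $vv^\top=[v_+,v_-]J[v_+,v_-]^\top$. So (2) and convexity give $\mathcal R_n(f)=\mathsf{PSD}_n$.

Define
$$\mathcal T=\{t\ge0:\ \sup_\lambda f(\lambda)e^{t\lambda}<\infty\}.$$
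By Lemma 2, we are done if $\mathcal T$ has no largest element. This covers responses that vanish on a half-line. Any other response with a zero has $f(a)=0<f(a+\delta)$ for some $a,\delta$, and then $m=1$ gives $F_-/F_+=-1$.

It remains to consider $f>0$. Suppose that $\log f$ were eventually convex. It would then be eventually nonincreasing, by H1. Extending its tail to the left by a supporting line would show that $f$ is nearly log-convex, contrary to assumption.

So $\log f$ is eventually concave, and its slope decreases to a limit $-t^*$ with $t^*\in(0,\infty]$. Then $[0,t^*)\subseteq\mathcal T\subseteq[0,t^*]$. If $t^*\in\mathcal T$, the function $\log f(\lambda)+t^*\lambda$ is eventually nondecreasing and bounded above. It is then bounded, and $f$ is again nearly log-convex. Hence $\mathcal T=[0,t^*)$, and Lemma 2 applies. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

We use two published results.

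- *Gap colouring* [13]. There is $\varepsilon_0>0$ for which it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic.
- *Parallel repetition* [14]. If a two-prover one-round game has value at most $1-\varepsilon$, then its $k$-fold repetition has value at most $(1-\varepsilon')^k$. Here $\varepsilon'>0$ depends only on $\varepsilon$ and the number of possible answers.

The difficulty is that the reduction must write down the second moments of a random solution without knowing any solution. We use a small version of the randomizing tableaux from zero-knowledge proofs [15]. Simulation was used for a similar purpose in [16], and the passage from games to quadratic forms follows the idea of [17].

### Proof of Theorem 3

We may assume that $\kappa$ is an integer. Let $\Gamma$ be an instance of gap colouring, with its edges oriented arbitrarily.

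**A system of equations over $\mathbb F_3$.** Each vertex $u$ has variables $z_{u,1},z_{u,2},z_{u,3}$, whose sum $x_u$ is its colour. Each edge $e=(u,v)$ has nine equations, indexed by a row $l$ and a column $j$ in $\{1,2,3\}$:
$$t_{e,l,j}=r_{e,l}\,t_{e,l-1,j}+c_{e,l,j}-c_{e,l,j-1}. \tag{9}$$
Here $t_{e,0,j}$ stands for $z_{u,j}-z_{v,j}$, and we fix $(t_{e,3,j})_j=(1,0,0)$ and $c_{e,l,0}=c_{e,l,3}=0$. The other symbols are variables, and each equation contains at most six of them.

Put $s_{e,l}=\sum_jt_{e,l,j}$. Summing (9) over $j$ gives $s_{e,l}=r_{e,l}s_{e,l-1}$, and hence
$$1=r_{e,3}r_{e,2}r_{e,1}(x_u-x_v).$$
So a monochromatic edge violates at least one of its nine equations.

For an equation $q$, let $\Sigma_q$ be the set of satisfying assignments of its variables, so $|\Sigma_q|\le3^6$. For two equations $q,q'$, choose a proper 3-colouring of the subgraph formed by their at most two edges. Draw a uniform solution of that subgraph's system with these colours. Let $p_{q,q'}$ be the law of its restrictions to $q$ and $q'$. This law can be computed by a constant-size enumeration. Define
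$$C_1[(q,a),(q',a')]=p_{q,q'}(a,a'),\qquad a\in\Sigma_q,\ a'\in\Sigma_{q'} .$$
By Lemma 3, $C_1$ does not depend on the colourings chosen.

**The reduction.** Consider the following game. A uniform equation $q$ is sent to the first prover, and a uniform variable $w$ of $q$ is sent to the second. They answer $a\in\Sigma_q$ and $y\in\mathbb F_3$, and they win if $a|_w=y$. For a no-instance, the value is at most $1-\varepsilon_0/54$.

Choose a constant $k$ such that the $k$-fold game of every no-instance has value at most $\omega:=1/(8\kappa)$. Set
$$C=C_1^{\otimes k},\qquad \sigma^2=3^{-6k}/(8\kappa).$$
The matrix $C$ has polynomial size. It is indexed by the questions and answers of the first prover in the repeated game.

**Yes-instances.** Fix a proper colouring of $\Gamma$, and draw a uniform solution with these colours. Let $\zeta_{q,a}$ be the indicator that the solution restricts to $a$ on $q$. Lemma 3 gives $C_1=\mathbb E\,\zeta\zeta^\top$. Hence $C_1$ and $C$ are completely positive.

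**No-instances.** From now on, $q,a,w,y$ refer to the repeated game. For a real vector $b=(b_{q,a})$, define the linear forms
$$\mu_q=\sum_ab_{q,a},\qquad \bar\mu=\mathbb E_q\,\mu_q,\qquad \nu_{w,y}=\mathbb E\Big[\sum_{a:\,a|_w=y}b_{q,a}\,\Big|\,w\Big],$$
and the positive semidefinite quadratic forms
$$P(b)=\mathbb E_w\sum_y\nu_{w,y}^2,\qquad Q(b)=2\omega\bar\mu^2+2\,\mathbb E_q(\mu_q-\bar\mu)^2 .$$

We claim that
$$P(b)\le Q(b)\quad\text{for all }b\ge0. \tag{10}$$
Write $b_{q,a}=\mu_q\pi_{q,a}$, where each $\pi_q$ is a probability vector. Let the first prover answer according to $\pi_q$. Let the second prover draw a fresh $q'$ conditionally on $w$, draw $a'$ from $\pi_{q'}$, and answer $a'|_w$. They win with probability $P(\pi)$, so $P(\pi)\le\omega$.

A probability vector has Euclidean norm at most one, so Jensen's inequality gives $P(b-\bar\mu\pi)\le\mathbb E_q(\mu_q-\bar\mu)^2$. Now (10) follows from $P(b)\le2\bar\mu^2P(\pi)+2P(b-\bar\mu\pi)$.

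Identify the forms with their matrices, and let $\langle\cdot,\cdot\rangle$ be the trace inner product. Each $(q,q')$ block of $C$ is a probability law. If $w$ is a possible second question for both $q$ and $q'$, this law is supported on pairs with $a|_w=a'|_w$. Consequently,
$$\langle P,C\rangle=1,\qquad \langle Q,C\rangle=2\omega .$$
Also, $Q(b)\le2\,\mathbb E_q\mu_q^2$ for all $b$, so $\operatorname{tr}Q\le2\cdot3^{6k}$.

Suppose that $C+\sigma^2I\preceq C'\preceq\kappa(C+\sigma^2I)$ with $C'$ completely positive. Applying (10) to the nonnegative factors of $C'$ gives
$$1\le\langle P,C'\rangle\le\langle Q,C'\rangle\le\kappa\,(2\omega+2\cdot3^{6k}\sigma^2)=\tfrac12,$$
a contradiction.

Finally, the reduction checks whether $C\succeq0$. If not, $\Gamma$ is not 3-colourable, and it outputs $J=(1,-1)^\top(1,-1)$ instead. This is a no-instance. Indeed, testing closeness of $J+\sigma^2I$ on the vectors $(1,\pm1)$ would give $4+2\sigma^2\le2\kappa\sigma^2$, which is false. ∎

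### Proof of Corollary 1

Put $\theta=\kappa^{1/4}$. With $M=O(n)$ Gaussian samples, the sample covariance satisfies $\theta^{-1}C\preceq\widehat C\preceq\theta C$ with probability at least $2/3$ [18, Thm. 4.6.1]. Accept if $\widehat C$ is $\theta^2$-close to $\mathcal R_n(f)$. On the above event, every $C\in\mathcal R_n(f)$ is accepted, and acceptance implies that $C$ is $\theta^4$-close. This solves Problem 1.

For hardness, let $f$ be $\gamma$-log-convex, and apply Theorem 3 with the factor $6\gamma\kappa$. Run the detector on samples from $\mathcal N(0,C+\sigma^2I)$. The eigenvalues of this covariance lie in $[\sigma^2,n+\sigma^2]$. The polynomially many digits that the detector reads can thus be generated in polynomial time, up to total variation $0.01$.

In a yes-instance, Theorem 1 makes $C+\sigma^2I$ a limit of covariances (1) with $\lambda_K/\lambda_{K+1}\to0$ and $\eta_K\to0$. The limit is nonsingular, so the laws of the $M$ samples converge in total variation. The detector therefore accepts with probability at least $2/3$.

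In a no-instance, $C+\sigma^2I$ is $\kappa$-far from $\mathcal R_n(f)$, since otherwise Theorem 2(b) would make it $6\gamma\kappa$-close to $\mathsf{CP}_n$. The detector rejects with probability at least $2/3$. A polynomial-time detector would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## Technical Lemmas

The first lemma selects a sparse family of tangent lines, an idea used for log-convex weights in [19].

**Lemma 1.** *Let $\phi$ be convex and nonincreasing on $[0,\infty)$, and let $\Lambda\subset[0,\infty)$ be finite. There is a finite positive combination $g$ of exponentials $e^{-t\lambda}$, $t\ge0$, such that $\frac12e^\phi\le g\le3e^\phi$ on $\Lambda$.*

*Proof.* The case $|\Lambda|=1$ is trivial. Otherwise, put $t_1=\max\Lambda$. Replace $\phi$ by its piecewise linear interpolant on $\Lambda$, and extend it convexly to the left with quadratic growth. It is then convex, nonincreasing and locally Lipschitz on $(-\infty,t_1]$.

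Let $\ell_1$ be the constant $\phi(t_1)$. Given a supporting line $\ell_k$ that touches at $t_k$, let $x_k<t_k$ be the point where $\phi-\ell_k=\log2$. Let $\ell_{k+1}$ be the supporting line through $(x_k,\ell_k(x_k))$ that touches at some $t_{k+1}<x_k$. Both exist by the quadratic growth.

Stop at the first $p$ with $t_p\le\min\Lambda$. This happens after finitely many steps, because the Lipschitz bound keeps $t_k-x_k$ away from zero. All the lines are nonincreasing. Put $g=\sum_{k\le p}e^{\ell_k}$.

By convexity, $\phi-\ell_k\le\log2$ on $[x_k,t_k]$, and $\phi-\ell_{k+1}\le\log2$ on $[t_{k+1},x_k]$. This gives the lower bound.

Convexity also gives $\phi-\ell_k\ge\log2$ to the left of $x_k$, and $\phi-\ell_{k+1}\ge\log2$ to its right. The affine function $\ell_{k+1}-\ell_k$ is thus at most $-\log2$ for $\lambda\ge t_k$, and at least $\log2$ for $\lambda\le t_{k+1}$. For $\lambda\in[t_{j+1},t_j]$, summing two geometric series gives
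$$g\le2(e^{\ell_j}+e^{\ell_{j+1}})\le2\big(1+\tfrac12\big)e^\phi. \qquad ∎$$

**Lemma 2.** *Assume H1. If $\mathcal T$ has no largest element, then $F_-/F_+$ in (7) can be made arbitrarily close to $-1$.*

*Proof.* Write $\mathcal T=[0,t^*)$ and $U(t)=\sup_\lambda f(\lambda)e^{t\lambda}$. For $t<t^*$ the supremum is attained, because $f(\lambda)e^{t\lambda}\to0$. The function $U$ is finite and convex on $(-\infty,t^*)$, hence continuous there. It tends to infinity as $t\uparrow t^*$. For finite $t^*$ this follows from $t^*\notin\mathcal T$, and for $t^*=\infty$ from the positivity of $f$ near zero.

Let $0<\varepsilon<1/U(0)$. Choose $t>0$ with $U(t)=\varepsilon^{-2}$, and let $\delta$ attain the supremum. Then $\delta>0$, since $f(0)=1$. With $q=e^{-t\delta}$,
$$f(k\delta)\le\varepsilon^{-2}q^k\quad\text{for all }k,\qquad f(\delta)=\varepsilon^{-2}q .$$
In particular, $q\le\varepsilon^2U(0)\le\varepsilon$.

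Take $a=0$ and $m=\lceil\varepsilon/q\rceil$, so that $\varepsilon\le mq\le2\varepsilon$. In $F_+$, the term $k=0$ equals $1$, and the term $k=1$ is at least $1/\varepsilon$. The remaining terms sum to at most
$$\varepsilon^{-2}\sum_{k\ge2}\frac{(2\varepsilon)^k}{k!}\le2e^{2\varepsilon}.$$
The term $k=1$ dominates as $\varepsilon\downarrow0$, so $F_-/F_+\to-1$. ∎

**Lemma 3.** *Let $x$ be a proper 3-colouring of a graph, and draw a uniform solution of (9) with colours $x$. Its restriction to a subgraph is a uniform solution of that subgraph's system with the same colours. Moreover, the joint law of the variables in any two equations does not depend on $x$.*

*Proof.* A solution is specified by the triples $z_u$ with sums $x_u$, together with two triples $t_{e,1,\cdot}$ and $t_{e,2,\cdot}$ with nonzero sums for each edge. Indeed, these force $r_{e,l}=s_{e,l}/s_{e,l-1}$, and (9) then determines the variables $c$ uniquely. All the triples are chosen independently, which proves the first claim.

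Given two equations, choose a row $l^*$ and a column $j^*$ used by neither. Let $x'$ be another proper colouring. Transform a solution as follows.

1. Add $x'_u-x_u$ to $z_{u,j^*}$ for every vertex $u$.
2. For every edge $e$ and $l=1,\dots,l^*-1$ in turn, recompute $t_{e,l,j^*}$ from (9), keeping $r$ and $c$ fixed.
3. For every edge $e$, reset $r_{e,l^*}$ and $c_{e,l^*,\cdot}$ to the unique values that satisfy row $l^*$.

After step 2, we have $s_{e,l}=r_{e,l}\cdots r_{e,1}(x'_u-x'_v)\ne0$ for $0\le l<l^*$, so step 3 is possible. The result is a solution with colours $x'$, and exchanging $x$ and $x'$ inverts the map.

Every altered variable occurs only in column $j^*$ or only in row $l^*$. The bijection therefore preserves all variables of the two given equations. ∎
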